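# Competitive epidemic networks in which the winner depends arbitrarily on the relative speed of the viruses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two competing viruses in the deterministic Susceptible–Infected–Susceptible (SIS) model on a weighted, directed two-layer network. We consider the bistable case, where either virus can eliminate the other. Speeding up one virus changes neither the equilibria nor their stability, but simulations have suggested that it enlarges that virus's region of attraction. We prove that no general law of this kind holds. On a compact interval of relative speeds, the normalized volume of the region can uniformly approximate any continuous function with values in $[0,1]$. Thirty nodes and a single coexistence equilibrium suffice for every function and every accuracy. Consequently, for thirty or more nodes, no finite criterion built from algebraic operations, exponentials and logarithms identifies the winner.

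We then let the recovery rates vary from node to node, with the ratios of infection rates to recovery rates fixed. For every bistable network with strongly connected layers and every interior initial state, we give a necessary and sufficient algebraic condition for a virus to win under some choice of rates. When the coexistence equilibria are nondegenerate, we also determine, for almost every initial state, whether it wins under all choices.

## 1. Introduction

When two viruses compete for the same hosts, the basic question is which of them survives. A standard setting for this question is the bivirus SIS model. Each virus spreads over its own layer of a network of populations, and no individual carries both [1–4].

The long-term behavior of this model is understood in outline. The system is monotone, and for generic parameters almost every trajectory converges to an equilibrium [4]; see also [5]. Index theory constrains the number of coexistence equilibria [6]. Castillo-Chavez, Huang and Li found three-node networks in which either virus can win, depending on the initial state [1]. Ye, Anderson, Janson, Gracy and Johansson constructed such bistable networks for an arbitrary number of nodes, starting from almost any first layer [7].

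In a bistable network, the winner is determined by the regions of attraction, about which much less is known. These regions depend on how fast each virus runs through its cycle of infection and recovery. In a two-node simulation, Ye et al. observed that accelerating a virus appeared to enlarge its region, and they proposed this dependence as a direction for research [7]. This paper addresses the question: *how do the speeds of the viruses determine the winner, and what can be concluded without knowing them?*

Our main contribution answers the first part. On thirty or more nodes, the dependence on relative speed is arbitrary over any compact range of speeds (Theorem 1). Given two disjoint compact sets of speeds, there is a network in which virus 1 wins on the first set and virus 2 wins on the second. This holds simultaneously for all initial states in any prescribed compact subset of the interior of the state space. The size of the network does not grow with the complexity of the pattern, and the network has only four equilibria.

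Our second contribution answers the other part when the recovery rates are unknown at each node (Theorem 2). Static inequalities give upper and lower bounds on the outcome. In a generic bistable network, and from almost every initial state, we show that constant recovery rates attain both bounds.

Several ideas come from elsewhere. Smale showed that monotonicity is compatible with complicated dynamics on an unordered hypersurface [8]. Dense families of functions with a fixed number of parameters, based on Kronecker's theorem, appear in Boshernitzan's work [9]; see also [10, 11]. Representing a signed signal as a difference of two concentrations is standard in chemical computation [12]. Our task is to realize a dense family within the bivirus equations, with speed as its argument and without preparing the initial state. The bounds in Theorem 2 use a standard comparison argument, as in the theory of D-stability [13]. Their attainment is a constant-rate counterpart of the familiar schedule for monotone Boolean networks that performs all decreases before all increases [14].

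### Paper Outline

Section 2 introduces the model and formulates the problem. Section 3 states the results and gives the construction. Section 4 applies the results to the two-node network of [7], and Section 5 concludes. Proofs are in the appendices.

### Notation and Preliminaries

We write $\rho(\cdot)$ for the spectral radius. Vector inequalities, weak or strict, hold in every entry. The state space is
$$\Delta=\{(x,y)\in\mathbb R^n_{\ge0}\times\mathbb R^n_{\ge0}:x+y\le\mathbf 1_n\},$$
and $\operatorname{vol}$ is Lebesgue measure, normalized so that $\operatorname{vol}\Delta=1$. We write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$. We use $\prec$ when all $2n$ inequalities are strict.

## 2. Bivirus Network Model

Let $x_i$ and $y_i$ be the fractions of population $i$ infected by virus 1 and virus 2. Put $s_i=1-x_i-y_i$ and $S=\operatorname{diag}(s_i)$. The dynamics are
$$\dot x=D_1(-x+SAx),\qquad \dot y=D_2(-y+SBy).\tag{1}$$
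The positive diagonal matrices $D_1,D_2$ contain the recovery rates. The nonnegative matrices $A,B$ contain the ratios of infection rates to recovery rates. The relative speed $\gamma>0$ of [7] corresponds to the special case
$$\dot x=\gamma(-x+SAx),\qquad \dot y=-y+SBy.\tag{2}$$

**Assumption 1.** The matrices $A$ and $B$ are irreducible, with $\rho(A)>1$ and $\rho(B)>1$.

Each virus alone then has a unique positive equilibrium, $\bar x$ or $\bar y$, which attracts all its nonzero states [15]. The equilibria of (1) are the healthy state, the survival equilibria $(\bar x,0)$ and $(0,\bar y)$, and possibly coexistence equilibria in $\operatorname{Int}(\Delta)$. An equilibrium is *nondegenerate* if its Jacobian is nonsingular. For almost all $A,B$, every equilibrium is nondegenerate [6, Theorem 3.1].

The equilibria and their local exponential stability do not depend on $D_1,D_2$ [4, Lemma 3.7]. We call a network *bistable* if it satisfies Assumption 1 and both survival equilibria are locally exponentially stable.

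**Problem formulation.** Virus 1 *wins* if the trajectory converges to $(\bar x,0)$, and virus 2 wins if it converges to $(0,\bar y)$. Let $\mathcal R_i(\gamma)$ be the set of initial states from which virus $i$ wins under (2). For bistable networks, we ask how $\mathcal R_i(\gamma)$ can depend on $\gamma$. We also ask which virus can win under (1) when only $A$, $B$ and the initial state are given.

## 3. Main Results

### 3.1. Preliminaries on monotone systems

Call $(p,q)\in\Delta$ a *1-barrier* if, with $S=\operatorname{diag}(\mathbf 1_n-p-q)$,
$$SAp\ge p,\qquad SBq\le q.\tag{3}$$
Call it a *2-barrier* if both inequalities are reversed.

In the coordinates $(x,-y)$, the Jacobian of (1) is Metzler on $\Delta$, meaning that its off-diagonal entries are nonnegative. Under Assumption 1, it is irreducible on $\operatorname{Int}(\Delta)$ [4, Lemma 3.3]. We use the following standard facts [16].

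1. Both $\Delta$ and $\operatorname{Int}(\Delta)$ are positively invariant. The flow preserves $\preceq$, and a strict inequality in any coordinate of two ordered states persists. The trajectory from a 1-barrier is nondecreasing, and that from a 2-barrier is nonincreasing. This remains true for reducible layers, and when some recovery rates are zero.
2. With positive rates, the trajectory from a 1-barrier converges to the least equilibrium above it. The trajectory from a 2-barrier converges to the greatest equilibrium below it.
3. With positive rates and Assumption 1, distinct ordered interior states become strictly ordered.
4. A Metzler matrix $J$ is Hurwitz if and only if $J\psi<0$ for some $\psi>0$.

### 3.2. Arbitrary dependence on the relative speed

**Theorem 1.** *Let $n\ge30$ and let $\Gamma\subset(0,\infty)$ be a compact interval. Each of the following specifications is met by some bistable $n$-node network with positive matrices $A,B$ and exactly one coexistence equilibrium.*

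1. *Given a continuous $\nu:\Gamma\to[0,1]$ and $\varepsilon>0$, for all $\gamma\in\Gamma$,*
$$|\operatorname{vol}\mathcal R_1(\gamma)-\nu(\gamma)|<\varepsilon,\qquad |\operatorname{vol}\mathcal R_2(\gamma)-(1-\nu(\gamma))|<\varepsilon.$$
2. *Given disjoint compact sets $\Gamma_1,\Gamma_2\subset\Gamma$ and a compact set $K\subset\operatorname{Int}(\Delta)$,*
$$K\subset\mathcal R_i(\gamma)\qquad\text{for all }\gamma\in\Gamma_i,\quad i=1,2.$$

Thus, accelerating a virus can reduce its region from nearly the whole state space to almost nothing. Further acceleration can restore it, and this can repeat any prescribed number of times.

Criteria for the winner are usually expressed through spectral radii, eigenvectors and equilibria. All of these can be described by *elementary formulas*. By this we mean finite formulas built from real constants, arithmetic, $\exp$, $\log$, inequalities, logical connectives and quantifiers over real variables.

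**Corollary 1.** *Fix $n\ge30$. No elementary formula in $A,B,\gamma,x(0),y(0)$ is equivalent to "virus 1 wins", even on the class of bistable networks with positive matrices and exactly one coexistence equilibrium.*

### 3.3. Systematic construction procedure

The construction uses a dense family with three parameters. Put
$$\varphi(\tau)=\int_0^\tau e^t\cos t\,dt.$$

**Lemma 1.** *The functions*
$$\gamma\mapsto M\int_0^T e^{-(1+3\gamma)\tau}\cos(R\varphi(\tau))\,d\tau,\qquad M,R,T>0,$$
*are uniformly dense in the continuous functions on $\Gamma$.*

One node, denoted $m$, will remember its initial state. For $z_0=(x(0),y(0))\in\operatorname{Int}(\Delta)$, let $Y=Y(\gamma,z_0)\in(0,\frac12)$ be the unique solution of
$$Y+x_m(0)\big(Y/y_m(0)\big)^\gamma=\tfrac12.\tag{4}$$
Theorem 1 follows from the next statement.

**Proposition 1.** *Let $n\ge30$, let $h:\Gamma\to\mathbb R$ be continuous, let $\varepsilon>0$, and let $K\subset\operatorname{Int}(\Delta)$ be compact. There is a bistable network with positive matrices and exactly one coexistence equilibrium such that, for $(\gamma,z_0)\in\Gamma\times K$:*

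- *Case 1: if $Y\le h(\gamma)-\varepsilon$, then virus 1 wins.*
- *Case 2: if $Y\ge h(\gamma)+\varepsilon$, then virus 2 wins.*

The network is obtained in four steps.

**Step 1.** For $k>0$ and $a\ge0$, define
$$\iota(a)=\frac1{2+ka},\qquad \mu(a)=\frac{k}{1+k^2\iota(a)}.$$
Note that $\mu(a)\to a$ locally uniformly as $k\to\infty$. With indices $j$ modulo 4, consider the auxiliary system
$$\begin{aligned}
u_j'&=u_j+u_{j-1},\\
v_j'&=R\big(\mu(u_0)v_{j-1}+\mu(u_2)v_{j+1}\big),\\
w'&=w+(2+e^{-3\gamma\tau})v_0+(1-e^{-3\gamma\tau})v_2+\beta Y.
\end{aligned}\tag{5}$$
Initially $u_0=v_0=1$ and the other seven variables are zero. The solution exists for all $\tau\ge0$ and is nonnegative and nondecreasing.

With $\mathrm i=\sqrt{-1}$, the sums $U=\sum_j\mathrm i^ju_j$ and $V=\sum_j\mathrm i^jv_j$ satisfy
$$U'=(1+\mathrm i)U,\qquad V'=\mathrm iR\big(\mu(u_0)-\mu(u_2)\big)V.$$
Hence $u_0-u_2=e^\tau\cos\tau$ and $v_0-v_2=\cos(R\varphi_k)$, where
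$$\varphi_k(\tau)=\int_0^\tau\big(\mu(u_0)-\mu(u_2)\big)\longrightarrow\varphi(\tau)$$
locally uniformly as $k\to\infty$. Using Lemma 1, choose $M,R,T$, and then $k$, so that
$$\left|M\int_0^Te^{-(1+3\gamma)\tau}\cos(R\varphi_k)\,d\tau+h(\gamma)\right|<\frac\varepsilon2\quad\text{on }\Gamma.$$
Set $\beta=1/(M(1-e^{-T}))$ and $\theta=\int_0^Te^{T-\tau}(2v_0+v_2)\,d\tau$. The number $\theta>0$ depends on neither $\gamma$ nor $Y$. Solving the last equation of (5) gives
$$\big|Me^{-T}(w(T)-\theta)-(Y-h(\gamma))\big|<\varepsilon/2.\tag{6}$$

**Step 2.** Set $b=1+\iota(\theta)\in(1,\frac32)$. The ratio $b/(1+\iota(w))$ increases with $w$ and equals one at $w=\theta$. By (6) and compactness, we can choose $0<\lambda<\min\{\frac12,\frac T4\}$ so that
$$\begin{aligned}
b/(1+\iota(w))&\le1-2\lambda&&\text{on }[0,T]\text{ in Case 1},\\
b/(1+\iota(w))&\ge1+2\lambda&&\text{on }[T-\lambda,T]\text{ in Case 2}.
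\end{aligned}\tag{7}$$
Put $\delta=\lambda^2/4$.

**Step 3.** Take a small $\eta>0$, and put $L=\eta^{-1/2}$ and $\Omega=e^{1/\eta^2}$. Define nonnegative matrices $A^\circ,B^\circ$ through the linear forms $f_i=(A^\circ x)_i$ and $g_i=(B^\circ y)_i$ in the following table. There is one register for each variable of (5).

| Node | Count | $f_i$ | $g_i$ |
|---|---|---|---|
| timer $o$ | 1 | $0$ | $0$ |
| source $S1$ | 1 | $\Omega x_o$ | $0$ |
| source $S2$ | 1 | $0$ | $\Omega y_o$ |
| memory $m$ | 1 | $2x_m+x_1/\Omega$ | $2y_m+y_2/\Omega$ |
| clock $+$ | 1 | $(1-\eta)x_++2\eta^2x_{S1}$ | $e^Ly_o$ |
| clock $-$ | 1 | $(1-\eta)x_-+2\eta^2x_{S1}$ | $0$ |
| register $r$ | 9 | $e^Lx_1$ | $y_r+\eta^3P_r$ |
| inverter $\hat a$, for $a\in\{u_0,u_2,w\}$ | 3 | $x_{S1}$ | $kZ_a$ |
| gate $(a,r)$, for $a\in\{u_0,u_2\}$, $r\in\{v_0,\dots,v_3\}$ | 8 | $k^2x_{\hat a}$ | $\eta^2Z_r$ |
| gate $(a,r)\in\{(+,v_0),(-,v_2)\}$ | 2 | $x_a/(2\eta)$ | $\eta^2Z_r$ |
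| trigger $1$ | 1 | $2x_1$ | $e^{T/(2\eta)}y_o+e^Ly_2$ |
| trigger $2$ | 1 | $x_{\hat w}+e^Lx_1$ | $by_2+e^{-2\delta/\eta}y_{S2}$ |

Here $Z_r=\eta^{-2}y_r+r(0)y_{S2}$, where $r(0)\in\{0,1\}$ is the initial value in (5). Writing $\zeta_{a,r}=\eta^{-2}y_{(a,r)}$, the register inputs are
$$\begin{aligned}
P_{u_j}&=Z_{u_j}+Z_{u_{j-1}},\\
P_{v_j}&=Rk(\zeta_{u_0,v_{j-1}}+\zeta_{u_2,v_{j+1}}),\\
P_w&=Z_w+3\zeta_{+,v_0}+\tfrac32\zeta_{-,v_2}+\beta y_m.
\end{aligned}$$
If $n>30$, the remaining nodes have $f_i=g_i=0$.

**Step 4.** With $\eta$ fixed, obtain $A$ and $B$ by adding a sufficiently small $\omega>0$ to every entry of $A^\circ$ and $B^\circ$.

The network stages a race. An initial burst of virus 1 clears the registers, which then solve (5) in the slow time $\tau=\eta t$. Trigger 1 first decays at rate $\gamma$ and then grows at rate $\gamma$, so it fires at $\tau=T$ whatever the speed. Trigger 2 fires when $w$ passes $\theta$. The first to fire suppresses the other permanently.

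### 3.4. Outcomes under unknown recovery rates

We now consider arbitrary bistable networks under (1). Fix $z_0\in\operatorname{Int}(\Delta)$.

The 1-barriers below $z_0$ form a compact set containing $(0,\mathbf 1_n)$. By (3), this set is closed under taking the entrywise maximum of $p$ together with the entrywise minimum of $q$. It therefore has a greatest element $z_-$. Similarly, there is a least 2-barrier $z_+$ above $z_0$.

Let $e_-$ be the least equilibrium above $z_-$, and let $e_+$ be the greatest equilibrium below $z_+$. These depend only on $A$, $B$ and $z_0$.

**Theorem 2.** *Consider (1) on a bistable network, with initial state $z_0\in\operatorname{Int}(\Delta)$.*

1. *For all $D_1,D_2$, every limit point $z_\infty$ of the trajectory satisfies $e_-\preceq z_\infty\preceq e_+$.*
2. *Virus 2 wins for some $D_1,D_2$ if and only if there is no 1-barrier $(p,q)\preceq z_0$ with $p\ne0$. Virus 1 wins for some $D_1,D_2$ if and only if there is no 2-barrier $(p,q)\succeq z_0$ with $q\ne0$.*
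3. *Suppose all coexistence equilibria are nondegenerate, and $z_0$ differs from each of them in every coordinate. Then $e_-$ and $e_+$ are locally exponentially stable, and each is the limit for a nonempty open set of rates. In particular, virus 1 wins for all $D_1,D_2$ if and only if $e_-=(\bar x,0)$, and virus 2 does so if and only if $e_+=(0,\bar y)$.*

A polynomial system has finitely many nondegenerate zeros, so item 3 excludes only finitely many hyperplanes of initial states. The criteria in items 2 and 3 are elementary formulas, in contrast with Corollary 1.

The intuition that speed helps is correct when both viruses start from sufficiently small seeds.

**Proposition 2.** *Consider (2) on a bistable network. Fix $z_0\in\operatorname{Int}(\Delta)$ and $\gamma$, and put $\gamma^*=(\rho(B)-1)/(\rho(A)-1)$. For all sufficiently small $\epsilon>0$, virus 1 wins from $\epsilon z_0$ if $\gamma>\gamma^*$, and virus 2 wins if $\gamma<\gamma^*$.*

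## 4. Two-node Case Study

The bistable network simulated in [7] has
$$A=\begin{bmatrix}3.2&2\\2&3.2\end{bmatrix},\qquad B=\begin{bmatrix}4.2&0.312\\6.1318&2.2\end{bmatrix}.$$
Proposition 2 gives $\gamma^*\approx0.930$. The regions plotted in [7] use small initial infection levels, where this proposition suggests the advantage for speed that was observed.

Theorem 2 can be applied by hand. Let $(p,q)$ be a 1-barrier with $p\ne0$ and $q>0$, and put $a=q_2/q_1$. Then (3) gives $\rho(SA)\ge1$ and
$$s_1^{-1}\ge4.2+0.312a,\qquad s_2^{-1}\ge2.2+6.1318/a.$$
If $a\le1.69$, the numbers $s_i^{-1}-3.2$ are positive with product greater than $4$. This would force $\rho(SA)<1$. Hence $a>1.69$, and
$$p_1>1-1/4.2-1/1.69>0.17.$$
The same calculation for a 2-barrier with $q\ne0$ and $p>0$ gives $p_2/p_1<0.765$ and $s_2<0.172$. Hence $q_2>0.063$.

Therefore, from every interior state with $x_1(0)\le0.17$ and $y_2(0)\le0.063$, each virus wins under suitable recovery rates. This includes both initial states in [7, Fig. 2(a)]. It also includes the lopsided state $x(0)=(0.17,0.9)$, $y(0)=(10^{-6},10^{-6})$.

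## 5. Conclusion

We showed that, on thirty or more nodes, the size of a region of attraction can approximate any continuous $[0,1]$-valued function of the relative speed on a compact interval. We also determined exactly when a virus can win in a bistable network with unknown recovery rates.

The networks of Theorem 1 are directed, and their weights span many orders of magnitude. The theorem rules out general laws but does not describe typical networks. The least number of nodes for which it holds is open, as is the behavior under bounds on the weights.

## Appendix A. Proofs for Sections 3.2 and 3.3

**Proof of Lemma 1.** Put $\tau_j=(j-\frac12)\pi$. The sums $\sum_{j=1}^dc_je^{-(1+3\gamma)\tau_j}$ are the products of $e^{-(1+3\gamma)\pi/2}$ with polynomials in $e^{-(1+3\gamma)\pi}$. They are dense by Weierstrass's theorem, so it suffices to approximate one of them.

Take $T=d\pi$. The critical points of $\varphi$ in $[0,T]$ are $\tau_1,\dots,\tau_d$, and $\varphi''(\tau_j)=(-1)^je^{\tau_j}$. The stationary phase formula [17, Chapter VIII] gives, uniformly on $\Gamma$,
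$$\sqrt R\int_0^Te^{-(1+3\gamma)\tau}\cos(R\varphi)\,d\tau
=\sum_{j=1}^d\sqrt{2\pi e^{-\tau_j}}\,e^{-(1+3\gamma)\tau_j}\cos\!\Big(R\varphi(\tau_j)+\frac{(-1)^j\pi}4\Big)+O(R^{-1/2}).$$

The numbers $\varphi(\tau_j)=\frac12\big((-1)^{j-1}(e^{\pi/2})^{2j-1}-1\big)$ are linearly independent over $\mathbb Q$, because $e^{\pi/2}$ is transcendental by Gelfond's theorem. By Kronecker's theorem, the $d$ cosines approach any prescribed values in $[-1,1]$ along some sequence $R\to\infty$. Prescribe the values $ac_j/\sqrt{2\pi e^{-\tau_j}}$ for a small $a>0$, and take $M=\sqrt R/a$. ∎

We need two estimates for a single node,
$$\dot x=\gamma(-x+sf),\qquad \dot y=-y+sg.$$
Write $\Gamma=[\gamma_-,\gamma_+]$.

**Lemma 2.** *Let $\gamma\in\Gamma$.*

1. *If $\gamma f+g\ge W>0$ on $[t_0,t]$, then $s(t)\le e^{-W(t-t_0)}+\max\{1,\gamma_+\}/W$. If $f,g$ are bounded on $[t-1,t]$, then $s(t)$ has a positive lower bound depending only on those bounds and $\Gamma$.*
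2. *Suppose that, as $\eta\to0$, the inputs $f,g$ converge locally uniformly in $\tau=\eta t\in(0,T)$ to continuous functions $\bar f,\bar g$. Then $(x,y)\to(\bar f,\bar g)/(1+\bar f+\bar g)$ in the same sense.*

*Proof.* Item 1 follows from $\dot s=\gamma x+y-s(\gamma f+g)$.

For item 2, freeze the limiting inputs on the window $[t-L,t]$, whose length in slow time tends to zero. The node is then an affine system with an $o(1)$ error. Its equilibrium is the stated limit, and its matrix is
$$\begin{bmatrix}-\gamma(1+\bar f)&-\gamma\bar f\\-\bar g&-(1+\bar g)\end{bmatrix}.$$
By row diagonal dominance, this system contracts the maximum norm at rate $\min\{1,\gamma\}$. Since $L\to\infty$, the claim follows. ∎

**Proof of Proposition 1.** Parts 1–6 concern the network $(A^\circ,B^\circ)$, and Part 7 treats the perturbation. Parts 1–4 prove that, for all sufficiently small $\eta$ and all $(\gamma,z_0)\in\Gamma\times K$, as $t\to\infty$,
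$$\begin{aligned}
&\liminf x_1>0\ \text{ and }\ y_2\to0&&\text{in Case 1},\\
&\liminf y_2>0\ \text{ and }\ x_1\to0&&\text{in Case 2}.
\end{aligned}\tag{8}$$
Each case defines a compact set. It therefore suffices to prove (8) eventually along any sequence $\eta\to0$ on which $(\gamma,z_0)$ converges within one case.

Constants $c,C>0$ are independent of $\eta$. A quantity is *negligible* if it is $O(e^{-cL})$. It remains negligible after multiplication by any power of $1/\eta$. All initial coordinates are at least $c$.

*Part 1: initialization.* The timer satisfies $x_o=x_o(0)e^{-\gamma t}$ and $y_o=y_o(0)e^{-t}$. Lemma 2(1) shows that $1-x_{S1}$ and $1-y_{S2}$ are negligible on $[L,2T/\eta]$.

Trigger 1 satisfies $\dot x_1=\gamma x_1(2s_1-1)$. Until time $T/(2\eta)-L$ we have $g_1\ge ce^L$, so the integral of $s_1$ up to that time is negligible. Afterwards $\dot x_1\le\gamma x_1$. Thus
$$ce^{-\gamma t}\le x_1(t)\le2\exp\big(-\gamma\min\{t,\ T/\eta-2L-t\}\big).\tag{9}$$
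Put $t_1=L/(2\gamma)$ and $t_2=3L\max\{1,1/\gamma_-\}$, and fix any $T'<T$. On $[t_2,T'/\eta]$, the quantities $e^Lx_1$ and $y_\pm$ are negligible, as is $x_r$ at every register.

On $[0,t_1]$, each register has $f_r\ge ce^{L/2}$ and $g_r\le2$. Hence $y_r(t)\le e^{-t}+2\int_0^ts_r$ is negligible on $[t_1/2,t_1]$. Each gate satisfies
$$\dot\zeta_{a,r}=-\zeta_{a,r}+s_{(a,r)}Z_r,\tag{10}$$
so $\zeta_{a,r}(t_1)\le2$.

Let $N(t)$ be the maximum of $\eta^{-2}y_r$ over all registers and all times in $[t_1,t]$. Then (10) gives $\zeta_{a,r}\le N+2$, and
$$\frac d{dt}(\eta^{-2}y_r)\le\eta P_r\le C\eta(1+N).$$
Gronwall's inequality yields $1+N(t)\le(1+o(1))e^{C\eta(t-t_1)}$. Therefore all $Z_r$, $\zeta_{a,r}$ and $P_r$ are bounded on $[t_1,T/\eta]$, and $Z_r(t_2)\to r(0)$.

*Part 2: clocks and memory.* Put $\kappa_\pm=1/(1+x_\pm/(2\eta))\in(0,1]$. On $[t_2,T'/\eta]$, each clock satisfies
$$\dot x=\gamma\big(2\eta^2-(\eta+2\eta^2)x-(1-\eta)x^2\big)$$
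up to a negligible error. Substitution gives
$$d\kappa_\pm/d\tau=\gamma(2-3\kappa_\pm)+O(\eta).$$

For clock $+$, we have $g_+\ge ce^{L/2}$ on $[0,L/2]$, so $x_+(L/2)$ is negligible. Since $\dot x_+\le2\gamma\eta^2$, it follows that $x_+(t_2)=o(\eta)$. Thus $\kappa_+(t_2)\to1$.

For clock $-$, we have $\dot x_-\ge-\gamma x_-(\eta+x_-+e^{-t})$. The resulting linear inequality for $1/x_-$ gives $1/x_-(t_2)=O(L)$. Thus $\kappa_-(t_2)\to0$. Consequently,
$$\kappa_+\to\tfrac13(2+e^{-3\gamma\tau}),\qquad \kappa_-\to\tfrac23(1-e^{-3\gamma\tau})\tag{11}$$
locally uniformly on $(0,T)$.

By Gronwall's inequality, the terms with $1/\Omega$ change the memory by at most $e^{C/\eta}/\Omega=o(1)$ on $[0,T/\eta]$. Without them, $x_m/y_m^\gamma$ is constant and
$$\frac d{dt}(1-2x_m-2y_m)=-2(\gamma x_m+y_m)(1-2x_m-2y_m).$$
So $x_m+y_m$ tends monotonically to $\frac12$, uniformly on $\Gamma\times K$. By (4), $y_m\to Y$ locally uniformly in $\tau\in(0,T)$.

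*Part 3: the registers solve (5).* On $[t_2,T'/\eta]$, we have $y_r=O(\eta^2)$ and $x_r$ is negligible. Hence
$$\frac d{d\tau}(\eta^{-2}y_r)=s_rP_r-\eta^{-3}(x_r+y_r)y_r=P_r+o(1).$$
By the Arzelà–Ascoli theorem, along a subsequence each $Z_r$ converges locally uniformly on $(0,T)$ to a function $\bar r$.

Lemma 2(2) at the inverters gives $x_{\hat a}\to\iota(\bar a)$. At the gates $g\to0$, so the same lemma and (10) give
$$k\zeta_{a,r}\to\mu(\bar a)\bar r\quad(a=u_0,u_2),\qquad \zeta_{\pm,r}\to\bar r\lim\kappa_\pm.$$
By (11) and dominated convergence, the limits solve the integral form of (5), with the prescribed initial values. That solution is unique, so the whole sequence converges. In particular,
$$f_2\to\iota(w(\tau))\quad\text{locally uniformly on }(0,T).\tag{12}$$

*Part 4: the race.* For a constant $\alpha\in(0,2)$, put $Q=y_2e^{-\alpha x_2/\gamma}$. Then $Q\le y_2\le CQ$, and direct differentiation gives
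$$\dot Q=Q\big[\alpha-1-\alpha y_2+s_2\big(b-\alpha(1+f_2)\big)\big]+s_2e^{-\alpha x_2/\gamma}e^{-2\delta/\eta}y_{S2}.\tag{13}$$

*Case 1.* Take $\alpha=1-\lambda$. By (7) and (12), $\dot Q\le-\lambda Q+e^{-2\delta/\eta}$ for $\tau\in[T/4,T-\delta]$. Since $\lambda T/4>2\delta$, we get $y_2=O(e^{-2\delta/\eta})$ for $\tau\in[T/2,T-\delta]$. The general bound $\dot y_2\le y_2/2+e^{-2\delta/\eta}$ then gives $y_2=O(e^{-\delta/\eta})$ for $\tau\in[T/2,T+\delta]$.

Put $t_3=(T+\delta)/\eta$. It follows that $y_1=o(1)$ on $[T/(2\eta)+2L,t_3]$, and on this interval
$$\dot x_1=\gamma x_1(1-o(1)-2x_1).$$
Starting from the lower bound in (9), logistic comparison gives $x_1(t_3)>\frac14$.

After $t_3$, and for as long as $y_2\le e^{-2L}$, we have $g_1=o(1)$. Hence $y_1<\frac14$ and $x_1\ge\frac14$, so that $f_2\ge e^L/4$. Lemma 2(1), applied in
$$\dot y_2\le(bs_2-1)y_2+e^{-2\delta/\eta}y_{S2},$$
keeps $y_2=O(e^{-\delta/\eta})$. So $y_2$ never reaches $e^{-2L}$. Since $y_{S2}\to0$ as $t\to\infty$, the same inequality gives $y_2\to0$.

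*Case 2.* Take $\alpha=1+\lambda$ and $t_3=(T-\delta)/\eta$. The lower bound on $s_2$ in Lemma 2(1) gives $Q\ge ce^{-2\delta/\eta}$ at $\tau=T-\lambda$. Whenever $f_2\le b/\alpha-1$, equation (13) implies
$$\dot Q\ge Q(\lambda-CQ).\tag{14}$$
By (7) and (12), this holds for $\tau\in[T-\lambda,T-\delta]$. Since $\lambda(\lambda-\delta)\ge3\delta$, we obtain $Q(t_3)\ge y_*:=\lambda/(2C)$. Also $x_1(t_3)\le e^{-c/\eta}$ by (9).

After $t_3$, and for as long as $x_1\le e^{-2L}$, the value $x_w$ stays negligible. Since $g_w\ge(1+\eta)y_w$, we have $\dot y_w\ge0$ whenever $y_w\le\eta/4$. Hence $Z_w\ge Z_w(t_3)$.

Fix $\xi$ with $\iota(w(T-\delta))<\xi<b/\alpha-1$. At time $t_3$, the inverter $\hat w$ lies in the set $\{x\le\xi,\ y\ge1-2\xi\}$. It remains there, because $f_{\hat w}\le1$ and $\xi(2+g_{\hat w})>1$. Thus $f_2\le\xi+e^{-L}\le b/\alpha-1$, so (14) persists and $y_2\ge y_*$.

Now $g_1\ge e^Ly_*$, and Lemma 2(1) gives
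$$x_1(t)\le2x_1(t_3)e^{-\gamma(t-t_3)/2}.$$
So $x_1$ never reaches $e^{-2L}$, and it tends to zero. This proves (8).

*Part 5: convergence.* Fix a sufficiently small $\eta$, and let $t\to\infty$. The timer, sources, clocks and any extra nodes tend to $(0,0)$. Hence $x\to0$ at the inverters and gates.

In Case 1, the ratio $\varrho=y_mx_m^{-1/\gamma}$ satisfies
$$\dot\varrho=\frac{s_m}{\Omega}\Big(-\frac{x_1}{x_m}\varrho+y_2x_m^{-1/\gamma}\Big).$$
The quantities $s_m$ and $x_1$, and therefore $x_m$, are eventually bounded away from zero. So $y_m\to0$. At the registers, $\limsup s_r=O(e^{-L})$. Let $\ell$ be the largest upper limit of $y_r$ over the registers. The upper limits at the gates are at most $\ell$, so $\ell\le O(e^{-L})\ell$ and $\ell=0$. It follows that $y\to0$ at every node.

In Case 2, the memory argument with the viruses exchanged gives $x_m\to0$. The table then shows that $x\to0$ at every node.

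Let $x^\circ,y^\circ$ be the largest single-virus equilibria for $A^\circ,B^\circ$, namely the limits from $\mathbf 1_n$. In Case 2, comparison gives $\limsup y\le y^\circ$. Let $\chi(t)>0$ be the minimum of $y_i/y_i^\circ$ over the support of $y^\circ$. At a minimizing index,
$$\dot y_i\ge\chi\,(B^\circ y^\circ)_i\big((1-\chi)y_i^\circ-x_i\big).\tag{15}$$
Since $x\to0$, this gives $\liminf\chi\ge1$. The trajectory therefore converges to $e_2=(0,y^\circ)$. In Case 1 it converges to $e_1=(x^\circ,0)$ in the same way.

*Part 6: equilibria.* Call an equilibrium *saturated* if $\rho(SA^\circ)\le1$ and $\rho(SB^\circ)\le1$. At every equilibrium, the timer, sources, clocks and extra nodes are healthy, and $x=0$ at the inverters and gates. At a saturated equilibrium, the triggers satisfy
$$2x_1=\max\{0,1-e^Ly_2\},\qquad by_2=\max\{0,b-1-e^Lx_1\}.$$
For small $\eta$, there are three solutions $(x_1,y_2)$. They are $(\frac12,0)$, $(0,1-1/b)$, and a positive solution with $e^Lx_1\ge(b-1)/2$.

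Each solution determines the state of the memory uniquely, with $s_m<\frac12$, through
$$(1-2s_m)(x_m,y_m)=s_m(x_1,y_2)/\Omega.$$

If $x_1>0$, the registers have $s_r\le1/(1+f_r)\le2/(1+b)<1$. After eliminating the gates, the equations $y_r=g_r/(1+f_r+g_r)$ define a contraction with constant at most $(1+O(\eta))\,2/(1+b)$. The equilibrium is therefore unique.

If $x_1=0$, then $x=0$. Each strongly connected component of $B^\circ$ either has spectral radius greater than one or is a single node without a loop. Saturation makes $y$ positive on all components of the first kind. So $y$ has the same support as $y^\circ$, and (15) gives $y=y^\circ$.

Every saturated equilibrium is thus $e_1$, $e_2$, or the equilibrium $e_3$ given by the positive solution.

At these three points, the Jacobian is block triangular in the following order: timer and extra nodes; sources; clocks; $x$ at the inverters; $x$ at the gates; triggers; memory; registers together with $y$ at the gates; $y$ at the inverters. All blocks are triangular with negative diagonal, except possibly the following three.

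- **Memory.** This block has negative diagonal and is strictly row diagonally dominant, since $s_m<\frac12$. It is Hurwitz.
- **Registers.** At $e_1$ and $e_3$, apply fact 4 of Section 3.1 in the coordinates $(x,-y)$, with weight 1 on the register variables and weight 2 on the gates. The bound $s_r\le2/(1+b)$ shows that the block is Hurwitz. At $e_2$, the $x$-variables decouple and decay. On the support of $y^\circ$, the single-virus Jacobian maps $y^\circ$ to $-\operatorname{diag}(B^\circ y^\circ)y^\circ<0$, so the block is again Hurwitz.
- **Triggers.** At $e_1$ and $e_2$, this block can be ordered to be triangular with negative diagonal. At $e_3$, a null vector must satisfy $ds_1=ds_2=0$ and $2\,dx_1+e^Ldy_2=e^Ldx_1+b\,dy_2=0$. It therefore vanishes.

Hence the Jacobian is Hurwitz at $e_1$ and $e_2$, and nonsingular at $e_3$.

*Part 7: positive matrices.* For $\omega>0$, Assumption 1 holds because both layers are positive and have a diagonal entry greater than 2. For small $\omega$, the implicit function theorem gives exactly one zero of the vector field near each $e_i$.

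The zeros near $e_1$ and $e_2$ have Hurwitz Jacobians. They attract points of the invariant faces $y=0$ and $x=0$ of $\Delta$, respectively, so they are the survival equilibria. Thus the network is bistable. Convergence to an equilibrium with Hurwitz Jacobian persists under small changes of parameters and initial state. By compactness, for all small $\omega$ the winners are preserved throughout Cases 1 and 2.

A coexistence equilibrium satisfies $\rho(SA)=\rho(SB)=1$. As $\omega\to0$, such equilibria can accumulate only at saturated equilibria. The only candidate for small $\omega$ is therefore the zero near $e_3$.

To see that this zero is positive, let $I_0$ be the set of nodes where $x$ vanishes at $e_3$. The principal submatrix of $SA^\circ$ on $I_0$ has spectral radius $1-\eta<1$. At the perturbed zero,
$$x_{I_0}=\big(I-(SA)_{I_0I_0}\big)^{-1}(SA)_{I_0I_0^c}\,x_{I_0^c}>0.$$
The same argument applies to $y$, using $s_r\le2/(1+b)$. Also $s>0$ by continuity. There is thus exactly one coexistence equilibrium. ∎

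**Proof of Theorem 1.** For item 2, choose a continuous $h$ with $h=1$ on $\Gamma_1$ and $h=-1$ on $\Gamma_2$. Apply Proposition 1 with $\varepsilon=\frac12$.

For item 1, let $H(\gamma,a)=\operatorname{vol}\{z_0:Y(\gamma,z_0)\le a\}$. By (4), $Y$ is continuous. For each $\gamma$, it takes every value in $(0,\frac12)$, and its level sets have measure zero. So $H$ is continuous, and it increases strictly from 0 to 1 as $a$ runs over $[0,\frac12]$. The equation $H(\gamma,h(\gamma))=\nu(\gamma)$ therefore defines a continuous $h:\Gamma\to[0,\frac12]$.

Choose $\varepsilon'>0$ such that $H(\gamma,h+\varepsilon')-H(\gamma,h-\varepsilon')<\varepsilon/2$ on $\Gamma$. Choose $K$ with $\operatorname{vol}K>1-\varepsilon/2$. Proposition 1, with margin $\varepsilon'$, gives
$$\operatorname{vol}\mathcal R_1(\gamma)>\nu(\gamma)-\varepsilon,\qquad \operatorname{vol}\mathcal R_2(\gamma)>1-\nu(\gamma)-\varepsilon.$$
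The upper bounds follow because the regions are disjoint. ∎

**Proof of Corollary 1.** The real field with exponentiation is o-minimal [18]. By uniform finiteness [19, Chapter 3], the set of $\gamma$ satisfying a fixed elementary formula has a number of connected components that is bounded independently of the other variables.

Apply Theorem 1(2), with $K$ a single point and $\Gamma_1,\Gamma_2$ the odd and even integers in $[1,2N]$. The speeds at which virus 1 wins then form at least $N$ components. Since $N$ is arbitrary, no such formula exists. ∎

## Appendix B. Proofs for Section 3.4

In Lemma 3 and the proof of Theorem 2, we use the coordinates $z=(x,-y)$, so that $\preceq$ becomes the usual order. System (1) reads $\dot z=D\Phi(z)$ with $D=\operatorname{diag}(D_1,D_2)$. The main step is to reach $z_-$ using rates that are constant in time.

**Lemma 3.** *For every neighborhood of $z_-$, there is a positive diagonal $D$ for which the trajectory from $z_0$ enters that neighborhood.*

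*Proof.* For $\mathcal J\subset\{1,\dots,2n\}$, consider rates $D$ that are positive on $\mathcal J$ and zero elsewhere. Write $z^D(t)$ for the trajectory from $z_0$. Call $\mathcal J$ *good* if there are such rates, a time $t_0$, and a point $v\in\operatorname{Int}(\Delta)$ with
$$v\le z_0,\qquad v_i=(z_0)_i\ \ (i\notin\mathcal J),\qquad \Phi_j(v)<0\ \text{ and }\ z_j^D(t_0)<v_j\ \ (j\in\mathcal J).$$
The empty set is good. Take a maximal good set $\mathcal J$, and let $v(t)$ be the trajectory from $v$ under $D$.

This trajectory decreases to a limit $v_\infty\le z_0$, with $\Phi_j(v_\infty)=0$ on $\mathcal J$. The vector $(\Phi_j(v(t)))_{j\in\mathcal J}$ solves a linear system with Metzler coefficients, so it stays strictly negative. Also $z_j^D(t_0+t)<v_j(t)$ on $\mathcal J$.

Suppose that $\Phi_i(v_\infty)<0$ for some $i\notin\mathcal J$, and put $\mathcal J'=\mathcal J\cup\{i\}$. Choose $t_1$ with $\Phi_i(v(t_1))<0$. Obtain $v'$ from $v(t_1)$ by increasing coordinate $i$ slightly. We can do this so that the segment between the two points is interior, and $\Phi_j\le-c<0$ on it for all $j\in\mathcal J'$.

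Give coordinate $i$ a small positive rate, and call the new rates $D'$. By continuous dependence, $z^{D'}(t_0+t_1)$ is strictly below $v'$ on $\mathcal J'$. It equals $v'$ in the other coordinates.

The trajectory $v'(t)$ from $v'$ under $D'$ decreases, and the strict inequalities persist as before. While $v_i'(t)\ge(z_0)_i$, this trajectory lies below the point of the segment with the same $i$-th coordinate. The Metzler property then gives $\Phi_i(v'(t))\le-c$. So $v'(t)\le z_0$ after a finite time, and this point shows that $\mathcal J'$ is good. That contradicts maximality.

Thus $\Phi(v_\infty)\ge0$, so $v_\infty$ is a 1-barrier and $v_\infty\le z_-$. Comparison gives $z_-\le z^D(t_0+t)\le v(t)$, and hence $z^D(t)\to z_-$. Choose a time at which this trajectory is well inside the given neighborhood. Replacing the zero rates by sufficiently small positive rates completes the proof. ∎

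**Proof of Theorem 2.** Item 1 follows by comparison with the trajectories from $z_-$ and $z_+$. For the other items, symmetry allows us to treat only $e_-$.

We first show that, if the Jacobian $J$ of $\Phi$ at $e_-$ is Hurwitz, then $e_-$ is the limit for a nonempty open set of rates. Choose $\psi>0$ with $J\psi<0$. If $e_-=(\bar x,0)$, then $e_+=e_-$, because $(\bar x,0)$ is the greatest equilibrium, and item 1 applies.

Otherwise $e_-$ is $(0,\bar y)$ or a coexistence equilibrium. For small $a>0$, the point $v=e_-+a\psi$ is then an interior 2-barrier, and $e_-$ is the only equilibrium between $e_-$ and $v$. So the trajectory from $v$ converges to $e_-$ for all positive rates. Since $z_-\le e_-<v$, Lemma 3 provides rates and a time at which $z(t)<v$. This is an open condition on the rates. Comparison and item 1 give $z(t)\to e_-$.

For item 2, suppose that a 1-barrier below $z_0$ has $p\ne0$. Then $x(t)\ge p$ for all times and all rates, so virus 2 cannot win. If there is no such barrier, the state $z_-$ contains only virus 2, at a level $q\ge y(0)>0$. Then $e_-=(0,\bar y)$, whose Jacobian is Hurwitz, and the preceding argument applies.

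For item 3, the proof of item 2 shows that $e_-$ is not the healthy state. It remains to prove that $J$ is Hurwitz when $e_-$ is a coexistence equilibrium. In that case $J$ is irreducible, Metzler and nonsingular. If it is not Hurwitz, it has a positive eigenvalue with an eigenvector $\psi>0$. For small $a>0$, the point $e_-+a\psi$ is then a 1-barrier, and $e_--a\psi$ is a 2-barrier.

If $z_-\ne e_-$, the trajectory from $z_-$ enters the interior and becomes strictly smaller than $e_-$. It is then trapped below $e_--a\psi$ for some small $a$, which contradicts its convergence to $e_-$.

If $z_-=e_-$, the hypothesis on $z_0$ gives $e_-<z_0$. Then $e_-+a\psi$ is a larger 1-barrier below $z_0$, which contradicts the definition of $z_-$.

Thus $J$ is Hurwitz. The last assertion of item 3 follows from the attainment of $e_\pm$ and item 1. ∎

**Proof of Proposition 2.** By symmetry, assume that $\gamma>\gamma^*$. Put $\lambda_2=\rho(B)-1$, and choose $a>0$ so small that
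$$\lambda_1:=\gamma\big((1-2a)\rho(A)-1\big)>\lambda_2.$$
Since $y(t)\le C\epsilon e^{\lambda_2t}\mathbf 1_n$, we have $y\le a\mathbf 1_n$ until the time $t_\epsilon=\lambda_2^{-1}\log(a/(C\epsilon))$.

Until then, $x$ dominates the solution $\tilde x$, with the same initial value, of
$$\dot{\tilde x}=\gamma\big(-\tilde x+((1-a)I-\operatorname{diag}\tilde x)A\tilde x\big).$$
Let $\psi$ be the Perron vector of $A$, with largest entry one. Comparison gives
$$\tilde x(t)\ge\min\{c\epsilon e^{\lambda_1t},a\}\,\psi.$$
This bound reaches $a\psi$ at a time $t'_\epsilon$ with $t_\epsilon-t'_\epsilon\to\infty$. Hence $\liminf_{\epsilon\to0}x(t_\epsilon)\ge\bar x_a$, where $\bar x_a$ is the positive equilibrium of the system for $\tilde x$.

Also $x(t)\le\bar x$ for small $\epsilon$, and $\bar x_a\to\bar x$ as $a\to0$. Choosing first $a$ and then $\epsilon$ small places the state at time $t_\epsilon$ in the region of attraction of $(\bar x,0)$. ∎
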